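# Random bit flips and trainability in quantum generative modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a quantum generative model can be trained depends on how much its loss fluctuates at initialization. Rudolph *et al.* bounded these fluctuations from below for the Maximum Mean Discrepancy (MMD) loss and Pauli rotation circuits, by computing second and third moment operators of the circuit. Here we give a short proof that uses no moment operators. Randomly flipping the output bits leaves the circuit ensemble unchanged, and conditioning on everything except the flips yields the exact variance decomposition. We also give short proofs of the other two theorems of that work, on product circuits and on explicit losses. Finally, we show that the printed form of the main theorem needs one correction: the correlator that certifies an inverse-polynomial variance must have bounded order, and logarithmic order does not suffice.

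## I. Introduction

A quantum circuit Born machine generates bitstrings by measuring a parametrized quantum state [1, 2]. Like other variational models it can suffer from barren plateaus [3], in which the variance of the loss over random parameters is exponentially small in the number of qubits $n$.

Rudolph *et al.* [4] proved three theorems on this problem. The first says that sampled estimates of explicit losses, such as the KL divergence, give no useful training signal. The second says that for product circuits the MMD loss [5] concentrates at constant kernel bandwidth but not at linear bandwidth. The third, their main trainability guarantee, bounds the MMD variance of a general Pauli rotation circuit in terms of light cones.

For losses linear in the state, light cone bounds are due to Letcher, Woerner and Zoufal [6]. The MMD also has a quadratic term, whose fluctuations might cancel those of the linear term. Ref. [4] excludes this by following two and three copies of the observables through the circuit, with a case for each commutation pattern. More recently, Lerch *et al.* [7] obtained an analogous guarantee for sparsely connected instantaneous quantum polynomial-time (IQP) circuits, assuming a target correlator of bounded order. Shen *et al.* [8] bounded the MMD gradient variance of IQP circuits on average over random targets with uncorrelated Fourier coefficients.

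In this work we replace the moment calculation with a symmetry. Flipping a random set of output bits preserves the law of the model and fixes the quadratic term. It also multiplies the summands of the linear term by orthonormal signs. The two terms therefore cannot cancel, for any fixed target. Table I compares the proofs. Our theorems are numbered as in Ref. [4], and we assume no result from that paper.

| Result | Proof in Ref. [4] | Proof here |
|---|---|---|
| Theorem 1 (explicit losses) | Conditioning, covariance estimates, Chebyshev's inequality | A union bound |
| Theorem 2 (product circuits) | Haar integrals on up to four copies | Bit flips and a product of independent scalars |
| Theorem 3 (Pauli rotation circuits) | Two-copy and three-copy moment operators | Bit flips and one induction over the gates |

**Table I. Summary of the simplifications.**

Several ingredients are known. Moving a Pauli operator through a circuit while reversing angles is the $\sigma$-pulse method of Fontana *et al.* [9]. Pauli invariance is a familiar source of orthogonality [10, 11], and the reduction of second moments to Clifford angles appears in Refs. [6, 12]. Our average over flips is closest to the average over targets in Ref. [8], except that the symmetry makes it exact for each individual target. What we add is the use of this symmetry to separate the two MMD terms, and the counterexample in Proposition 2.

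## II. Results

### A. Framework

#### 1. Circuit models

The model distribution is $q_\theta(x)=\langle x|\rho_\theta|x\rangle$ for $x\in\{0,1\}^n$, where $\rho_\theta=|\psi_\theta\rangle\langle\psi_\theta|$ and

$$
|\psi_\theta\rangle=U(\alpha)\bigotimes_{i=1}^n U_i|0\rangle,\qquad
U(\alpha)=W_M(\alpha_M)\cdots W_1(\alpha_1),\qquad
W_k(a)=e^{-iaG_k/2}V_k . \tag{1}
$$

Each $G_k$ is a fixed Pauli string and each $V_k$ is a fixed Clifford unitary. The parameters $\theta$ are independent. They consist of Haar random single-qubit unitaries $U_i$ and angles $\alpha_k$ uniform on $[-\pi,\pi]$. The case $M=0$ is the *product ansatz*.

For $\alpha_c\in\{0,\pi/2\}^M$ the unitary $U(\alpha_c)$ is Clifford. Thus, for a Pauli string $P$, the operator $U(\alpha_c)^\dagger PU(\alpha_c)$ is a Pauli string up to sign. Its number of non-identity factors is the *light cone* $\Delta_P(\alpha_c)$. We write $\mathbb E_c$ for the uniform average over $\alpha_c$. For $A\subseteq\{1,\dots,n\}$ we set

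$$
Z_A=\prod_{i\in A}Z_i,\qquad \Delta_A=\Delta_{Z_A},\qquad \Delta_A^{\rm avg}=\mathbb E_c\,\Delta_A .
$$

#### 2. Loss functions

Let $\tilde p$ be the training distribution, with support $\mathcal P$. A *pairwise explicit loss* is estimated by

$$
\tilde{\mathcal L}=\sum_x f(\tilde p(x),\tilde q_\theta(x)),
$$

where $\tilde q_\theta$ is the empirical distribution of $N$ model samples, with support $\mathcal Q_\theta$. We take $f(0,0)=0$, as is implicit in Ref. [4].

The MMD loss with bandwidth $\sigma>0$ is

$$
\mathcal L=\sum_{x,y}\big(q_\theta(x)-\tilde p(x)\big)\big(q_\theta(y)-\tilde p(y)\big)\prod_{i=1}^n e^{-(x_i-y_i)^2/(2\sigma)} .
$$

Put $p_\sigma=(1-e^{-1/(2\sigma)})/2$. The $i$th factor of the product equals $1-p_\sigma+p_\sigma(-1)^{x_i+y_i}$. Multiplying out gives the correlator form used in Ref. [4],

$$
\mathcal L=\sum_A c_A(z_A-t_A)^2,\qquad c_A=(1-p_\sigma)^{n-|A|}p_\sigma^{|A|},\qquad \sum_A c_A=1 . \tag{2}
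$$

Here $z_A=\operatorname{Tr}[Z_A\rho_\theta]$ and $t_A$ are the means of the parity $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$ under $q_\theta$ and $\tilde p$, respectively. Both lie in $[-1,1]$, and $z_\emptyset=t_\emptyset=1$. Hence

$$
\mathcal L=Q-2R+\text{const},\qquad Q=\sum_{A\ne\emptyset}c_Az_A^2,\qquad R=\sum_{A\neq\emptyset}c_At_Az_A . \tag{3}
$$

### B. Trainability analysis

#### 1. Pairwise explicit losses

The first theorem applies to any model whose probabilities concentrate exponentially on the training set.

**Theorem 1** (Concentration of explicit losses). *Suppose that for each $x\in\mathcal P$ there is a number $0\le\mu_x\le\mu$ with*

$$
\Pr_\theta\big[|q_\theta(x)-\mu_x|\ge\varepsilon\big]\le\kappa/\varepsilon^2\quad\text{for all }\varepsilon>0 .
$$

*Then, with probability at least $1-\delta$ over $\theta$ and the samples,*

$$
\tilde{\mathcal L}=\sum_{x\in\mathcal P}f(\tilde p(x),0)+\sum_{x\in\mathcal Q_\theta}f(0,\tilde q_\theta(x)), \tag{4}
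$$

*where $\delta=N|\mathcal P|(\mu+2\kappa^{1/3})$. In particular, $\delta$ is exponentially small if $\mu,\kappa$ are exponentially small and $N,|\mathcal P|\in O(\operatorname{poly}(n))$.*

Deterministic concentration, $|q_\theta(x)-\mu_x|\le\kappa\le1$, is a special case of the hypothesis. The proof is in Supplementary Note I.

#### 2. Implicit losses: the MMD

Our MMD results, proved in Supplementary Note II, all follow from one identity. It is the decomposition that Ref. [4] obtains in its Supplemental Proposition 3.

**Proposition 1** (Variance decomposition). *For every circuit of the form (1), every target and every bandwidth,*

$$
\operatorname{Var}\mathcal L=\operatorname{Var}Q+4\operatorname{Var}R,\qquad
\operatorname{Var}R=\sum_{A\ne\emptyset}c_A^2t_A^2\;\mathbb E_c\,3^{-\Delta_A}. \tag{5}
$$

For the product ansatz both terms can be evaluated.

**Theorem 2** (Product ansatz). *Let $M=0$ and let the target be arbitrary.*

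1. *If $\sigma\in O(1)$, then $\operatorname{Var}\mathcal L\in O(b^{-n})$ for some $b>1$.*
2. *If $\sigma\in\Theta(n)$, then $\operatorname{Var}\mathcal L\ge\operatorname{Var}Q\in\Omega(1/n)$. If also $\sum_{1\le|A|\le k}t_A^2\in\Omega(1/\operatorname{poly}(n))$ for a constant $k$, then $\operatorname{Var}R\in\Omega(1/\operatorname{poly}(n))$.*

For general circuits we keep only the second term of Eq. (5), which gives the main theorem.

**Theorem 3** (Pauli rotation ansatz). *For every circuit of the form (1), every target and every bandwidth,*

$$
\operatorname{Var}\mathcal L\ \ge\ 4\sum_{A\neq\emptyset}c_A^2\,t_A^2\;3^{-\Delta_A^{\rm avg}} . \tag{6}
$$

*Let $\sigma\in\Theta(n)$, and suppose that some nonempty $A$ satisfies $\Delta_A^{\rm avg}\in O(\log n)$ and $t_A^2\in\Omega(1/\operatorname{poly}(n))$. Then $\operatorname{Var}\mathcal L\ge n^{-O(|A|)}$. In particular, if $|A|\in O(1)$, then*

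$$
\operatorname{Var}\mathcal L\in\Omega(1/\operatorname{poly}(n)).
$$

For example, a one-dimensional nearest-neighbour circuit of depth $O(\log n)$ meets the light cone condition for every $A$ of bounded size.

#### 3. The role of the correlator order

Inequality (6) is exactly the bound derived in Ref. [4], and the conditions on $\Delta_A^{\rm avg}$ and $t_A$ are those of its formal Theorem 3. That statement, however, claims an inverse-polynomial variance whenever $|A|\in O(\log n)$. The last step of its proof takes $c_A$ to be inverse-polynomial in this range, whereas $c_A\le p_\sigma^{|A|}\le(4\sigma)^{-|A|}$. We do not prove the wider claim, because it is false.

**Proposition 2** (Bounded order is necessary). *For every $n\ge2$, every $\sigma>0$ and every nonempty $A$, there is a circuit of the form (1) with $\Delta_A^{\rm avg}=1$ such that, for every target,*

$$
\operatorname{Var}\mathcal L\le 2p_\sigma^{|A|}+10\,(2/3)^n .
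$$

Take $\sigma=n$, $|A|=\lceil\log n\rceil$ and the training set $\{0\cdots0\}$, so that $t_A=1$. All hypotheses of the formal statement in Ref. [4] hold, yet $\operatorname{Var}\mathcal L\le n^{-\Omega(\log n)}$. The same construction rules out a polynomial bound for any unbounded $|A|$. Theorem 3 thus covers every order for which the printed statement is true. Throughout the range $|A|\in O(\log n)$, its rate is optimal up to the constant in the exponent.

*Broader implications.* The first identity in Eq. (5) uses only that the law of $q_\theta$ is invariant under bit flips. For any model with this property, Proposition 1 holds with $\mathbb E z_A^2$ in place of $\mathbb E_c3^{-\Delta_A}$. One example is an arbitrary circuit followed by an independent uniform $X$ rotation on each qubit, since a flip shifts the corresponding angle by $\pi$. This includes the IQP models of Ref. [7] under full-angle initialization.

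## III. Discussion

The trainability guarantee rests on two facts: the circuit ensemble is invariant under bit flips, and the mean square of a single correlator is determined by its light cone. No mixed moments need to be computed.

Ref. [4] also records a lower bound on $\operatorname{Var}Q$ for general circuits. Its main theorem discards that bound, and we have not rederived it. As in Ref. [4], our guarantee beyond product circuits requires a condition on the target. Removing the condition would require control of $\operatorname{Var}Q$, which is the entire variance when the target is uniform.

## References

[1] M. Benedetti *et al.*, A generative modeling approach for benchmarking and training shallow quantum circuits, npj Quantum Inf. **5**, 45 (2019).

[2] J.-G. Liu and L. Wang, Differentiable learning of quantum circuit Born machines, Phys. Rev. A **98**, 062324 (2018).

[3] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. **9**, 4812 (2018).

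[4] M. S. Rudolph, S. Lerch, S. Thanasilp, O. Kiss, O. Shaya, S. Vallecorsa, M. Grossi and Z. Holmes, Trainability barriers and opportunities in quantum generative modeling, arXiv:2305.02881.

[5] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf and A. Smola, A kernel two-sample test, J. Mach. Learn. Res. **13**, 723 (2012).

[6] A. Letcher, S. Woerner and C. Zoufal, Tight and efficient gradient bounds for parameterized quantum circuits, Quantum **8**, 1484 (2024).

[7] S. Lerch, J. Bowles, R. Puig, E. Armengol, Z. Holmes and S. Thanasilp, IQP Born machines under data-dependent and agnostic initialization strategies, arXiv:2603.14576.

[8] K. Shen, S. Pielawa, V. Dunjko and H. Wang, Characterizing the trainability of instantaneous quantum polynomial circuit Born machines, arXiv:2602.11042.

[9] E. Fontana, M. Cerezo, A. Arrasmith, I. Rungger and P. J. Coles, Non-trivial symmetries in quantum landscapes and their resilience to quantum noise, arXiv:2011.08763.

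[10] K. Bu, D. E. Koh, R. J. Garcia and A. Jaffe, Classical shadows with Pauli-invariant unitary ensembles, arXiv:2202.03272.

[11] A. Angrisani, A. A. Mele, M. S. Rudolph, M. Cerezo and Z. Holmes, Simulating quantum circuits with arbitrary local noise using Pauli propagation, arXiv:2501.13101.

[12] V. Heyraud, Z. Li, K. Donatella, A. Le Boité and C. Ciuti, Efficient estimation of trainability for variational quantum circuits, arXiv:2302.04649.

---

# Supplementary Information

## I. Supplementary Note – Pairwise explicit losses

*Proof of Theorem 1.* Let $x\in\mathcal P$. Since $q_\theta(x)\le1$, the hypothesis gives $\mathbb E\,q_\theta(x)\le\mu+\varepsilon+\kappa/\varepsilon^2$. Choosing $\varepsilon=\kappa^{1/3}$ shows that any one sample equals $x$ with probability at most $\mu+2\kappa^{1/3}$. By a union bound over the samples and over $x$, the sets $\mathcal P$ and $\mathcal Q_\theta$ intersect with probability at most $\delta$. When they are disjoint, Eq. (4) holds. ∎

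## II. Supplementary Note – The MMD loss

Parts A, B and D form the complete proof of the main theorem.

### A. Preliminaries: one induction over the gates

**Lemma 1.** *For every circuit of the form (1) and every Pauli string $P$:*

*(a) the state $P\rho_\theta P$ has the same law as $\rho_\theta$;*

*(b) $\mathbb E\,(\operatorname{Tr}[P\rho_\theta])^2=\mathbb E_c\,3^{-\Delta_P}$.*

*Proof.* We use induction on $M$. For $M=0$, part (a) is Haar invariance. Part (b) holds because the $n$ Bloch vectors are independent and uniform on the unit sphere, so each coordinate has mean square $1/3$.

For $M\ge1$, write $\rho_\theta=W(a)\rho'W(a)^\dagger$, where $W(a)=e^{-iaG/2}V$ is the last gate and $\rho'$ is independent of $a$. Define $\eta=\pm1$ by $PG=\eta GP$.

(a) We have $PW(a)=W(\eta a)P'$, where $P'=V^\dagger PV$ is a Pauli string up to sign. By induction and the symmetry of $a$, the pair $(\eta a,P'\rho'P')$ has the same law as $(a,\rho')$. This proves (a).

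(b) Fix $\rho'$ and let $g(a)=\operatorname{Tr}[PW(a)\rho'W(a)^\dagger]$. If $\eta=1$, then $g$ is constant. If $\eta=-1$, then $e^{iaG/2}Pe^{-iaG/2}=P\cos a+iGP\sin a$, so $g(a)=g(0)\cos a+g(\pi/2)\sin a$. In both cases

$$
\mathbb E_a\,g(a)^2=\tfrac12\,g(0)^2+\tfrac12\,g(\pi/2)^2 .
$$

For $a\in\{0,\pi/2\}$, the operator $W(a)^\dagger PW(a)$ is a Pauli string up to sign. Its light cone in the shorter circuit is the light cone of $P$ with the last angle set to $a$. Averaging over $\rho'$ and applying the induction hypothesis to these two strings proves (b). ∎

### B. Proof of Proposition 1

Let $s\in\{0,1\}^n$ be uniform and independent of $\theta$, and put $X^s=\prod_iX_i^{s_i}$. By Lemma 1(a), we may compute variances using the state $X^s\rho_\theta X^s$ in place of $\rho_\theta$. Its correlators are $\chi_A(s)z_A$, so by Eq. (3) its loss is

$$
Q-2\sum_{A\ne\emptyset}c_At_Az_A\,\chi_A(s)+\text{const}.
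$$

The parities $\chi_A(s)$ with $A\neq\emptyset$ are orthonormal and have mean zero. For fixed $\theta$, this loss therefore has mean $Q+\text{const}$ and variance $4\sum_{A\ne\emptyset}c_A^2t_A^2z_A^2$. The law of total variance gives

$$
\operatorname{Var}\mathcal L=\operatorname{Var}Q+4\sum_{A\ne\emptyset}c_A^2t_A^2\,\mathbb E z_A^2 .
$$

The same argument applied to $R$ alone gives $\operatorname{Var}R=\sum_{A\ne\emptyset}c_A^2t_A^2\,\mathbb Ez_A^2$. Finally, $\mathbb Ez_A^2=\mathbb E_c3^{-\Delta_A}$ by Lemma 1(b). ∎

### C. Proof of Theorem 2

We first note an upper bound valid for every $M$. Since $0\le Q\le1$, we have $\operatorname{Var}Q\le\mathbb EQ$. Since $c_At_A^2\le1$, we also have $\operatorname{Var}R\le\mathbb EQ$. Hence

$$
\operatorname{Var}\mathcal L\le5\,\mathbb EQ=5\sum_{A\ne\emptyset}c_A\,\mathbb E_c3^{-\Delta_A}. \tag{7}
$$

Now let $M=0$. Then $z_A=\prod_{i\in A}z_i$, where $z_i$ is the third coordinate of the $i$th Bloch vector. The $z_i$ are independent and uniform on $[-1,1]$, and

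$$
c_\emptyset+Q=\prod_{i=1}^n\big(1-p_\sigma+p_\sigma z_i^2\big).
$$

Each factor has mean $m=1-2p_\sigma/3$ and variance $v=p_\sigma^2(\tfrac15-\tfrac19)=4p_\sigma^2/45$.

If $\sigma\in O(1)$, then $m$ is bounded away from $1$, and Eq. (7) gives $\operatorname{Var}\mathcal L\le5m^n$.

If $\sigma\in\Theta(n)$, then $p_\sigma\in\Theta(1/n)$, so both $m^n$ and $(1-p_\sigma)^n$ are in $\Theta(1)$. Therefore

$$
\operatorname{Var}Q=(m^2+v)^n-m^{2n}\ge nv\,m^{2n-2}\in\Omega(1/n).
$$

Lastly, $\Delta_A=|A|$, so Eq. (5) gives

$$
\operatorname{Var}R\ge(1-p_\sigma)^{2n}\,(p_\sigma^2/3)^k\sum_{1\le|A|\le k}t_A^2 ,
$$

which is inverse-polynomial under the stated condition. ∎

### D. Proof of Theorem 3

In Eq. (5), drop $\operatorname{Var}Q\ge0$ and apply Jensen's inequality, $\mathbb E_c3^{-\Delta_A}\ge3^{-\Delta_A^{\rm avg}}$. This gives Eq. (6).

For $\sigma\in\Theta(n)$ we have $p_\sigma\in\Theta(1/n)$, and so $c_A\ge(1-p_\sigma)^np_\sigma^{|A|}\ge n^{-O(|A|)}$ for nonempty $A$. The set $A$ in the hypothesis satisfies $t_A^2\,3^{-\Delta_A^{\rm avg}}\ge n^{-O(1)}$. Its term in Eq. (6) is therefore at least $n^{-O(|A|)}$. ∎

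### E. Proof of Proposition 2

Identify subsets with vectors in $\mathbb F_2^n$. For an invertible binary matrix $T$, the unitary $V|x\rangle=|T^\top x\rangle$ is a product of CNOT gates and satisfies $V^\dagger Z_BV=Z_{TB}$ for all $B$. Take $M=1$, $V_1=V$ and $G_1=Z_1$. The rotation commutes with every $Z_B$, so $\Delta_B=|TB|$ at both Clifford angles.

Choose $T$ uniformly among the invertible matrices with $TA=e_1$, the first basis vector. Then $\Delta_A=1$. For $B\notin\{0,A\}$, the vector $TB$ is uniform on $\mathbb F_2^n\setminus\{0,e_1\}$, because invertible matrices act transitively on linearly independent pairs. Thus

$$
\mathbb E_T\,3^{-|TB|}\le\frac{\sum_{u\in\mathbb F_2^n}3^{-|u|}}{2^n-2}=\frac{(4/3)^n}{2^n-2}\le2\,(2/3)^n .
$$

Since $\sum_Bc_B=1$, some choice of $T$ satisfies $\sum_{B\notin\{0,A\}}c_B3^{-|TB|}\le2(2/3)^n$. For this circuit, Eq. (7) gives

$$
\operatorname{Var}\mathcal L\le\tfrac53\,c_A+10\,(2/3)^n\le2p_\sigma^{|A|}+10\,(2/3)^n .
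$$

∎
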